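\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Low-Variance Client Selection Across the Region of\\ Achievable Participation Rates}
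\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning server that selects among intermittently available clients can achieve a convex region of participation rates. The error of its aggregated update also depends on the correlations among the selected clients, and communication constraints can force these to be large even when availability is independent. We show that giving up an $\eps$ fraction of the rates removes this effect throughout the region. Under a matroid constraint, every achievable rate vector $r$ can be served at rates $(1-\eps)r$ with selection covariance at most $O(1/\eps)\diag(r)$ and with Chernoff bounds. The order $1/\eps$ is optimal. Under matching constraints the factor again depends only on $\eps$. Under two matroid constraints it is polynomial in $1/\eps$ and in the logarithm of the system's overload, while under three it can be linear in the number of clients. For arbitrary downward-closed constraints, intermittency costs at most a logarithmic factor in the rates, compared with what is possible under full availability. As a consequence, we determine up to a constant factor the least mean square error of unbiased aggregation under time-varying matroid constraints, apart from an additive term that is $1/N$ for $N$ equally weighted clients.
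\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL), a server trains a model by repeatedly averaging updates computed by a few of its $N$ clients \cite{mcmahan}. Ideally it would form $\sum_k p_kv_k$, where $v_k$ is the update of client $k$ and $p$ is a probability vector. In practice only some clients are online, and the network can serve only certain subsets of those. If the selected set $S$ contains client $k$ with probability $r_k$, the server can use the unbiased estimate $\Delta=\sum_{k\in S}(p_k/r_k)v_k$.

Ribero, Vikalo and de Veciana \cite{f3ast} organized this problem around the region $\calR$ of achievable rate vectors $r$. Their algorithm \textsc{F3ast} learns the point of $\calR$ that minimizes
\[
H(r)=\sum_k p_k^2/r_k .
\]
If clients were selected independently, $H(r)$ would bound the variance of $\Delta$ for updates of norm at most one. However, clients that compete for the network cannot be selected independently. The approach therefore rests on a question about second moments: \emph{which achievable rates can be achieved with a variance comparable to that of independent sampling?} Lemma~3.4 of \cite{f3ast} asserts that all of them can, provided availabilities are not positively correlated.

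A small system shows that the answer is more delicate. There are $2K$ phones, each available independently with probability $1/2$, and $K$ desktops that are always available. The server may select $K$ clients. Let $X$ be the number of available phones. Let $r$ be the rates of the policy that serves phones first and gives the remaining $Y=(K-X)_+$ places to desktops, breaking ties uniformly. Give each group total weight $1/2$, spread evenly. Since $\E Y\ge\sqrt K/4$,
\[
H(r)=\frac1{4\E\min(X,K)}+\frac1{4\E Y}=O(K^{-1/2}).
\]
Any policy with rates $r$ must always select $\min(X,K)$ phones and $K$ clients in total, so it selects exactly $Y$ desktops. If the desktops send a unit vector $v$ and the phones send zero, then $\Delta=vY/(2\E Y)$. This vanishes at least half of the time, so its variance is at least $1/4$. Thus the asserted bound fails at this rate vector, for every policy, by a factor of order $\sqrt N$.

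Here the remedy is to reserve a few places for desktops. With overlapping constraints and many levels of priority, it is unclear what to reserve, or whether a small reserve suffices.

\begin{table}[t]
\centering
\caption{The factor $\kappa$ for which every $r\in\calR$ can be served at rates $(1-\eps)r$ with $\Cov(\one_S)\preceq\kappa\diag(\E\one_S)$. The overload $\omega\le N$ is defined in Section~\ref{sec:prelim}.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Constraint & $\kappa$ & Reference\\
\midrule
One matroid & $\Theta(1/\eps)$ & Theorem~\ref{thm:one}, Proposition~\ref{prop:card}\\
Bipartite matchings & $O(\eps^{-10})$ & Theorem~\ref{thm:match}\\
General matchings & $(2/\eps)^{O(1/\eps)}$ & Theorem~\ref{thm:match}\\
Two matroids & $O(\eps^{-7}\log^2(1+\omega))$ & Theorem~\ref{thm:two}\\
Three matroids & $\Omega(N)$ at $\eps=0.01$, $\omega=2$ & Proposition~\ref{prop:three}\\
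\bottomrule
\end{tabular}
\end{table}

\paragraph{Main contribution: a small loss in rate removes the correlation.}
Table~\ref{tab:results} summarizes our results. The upper bounds hold at every point of $\calR$ and for arbitrary availability probabilities. Each client keeps a $1-\eps$ fraction of its own rate, and one policy works for all updates $v_k$ at once. For one matroid, the policy is a polynomial-time modification of a priority rule, and the modification uses no availability statistics. We also treat arbitrary downward-closed constraints at a logarithmic loss in rate (Theorem~\ref{thm:general}), and we identify the quantity that replaces $H$ when the system varies over time (Corollary~\ref{cor:fl}).

\paragraph{Limits of the guarantee.}
Two explicit systems show that the factor $1/\eps$ is needed already for a cardinality constraint, and that the theorem for two matroids has no analogue for three.

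\section{Background and Related Work}

\subsection{Federated learning}
The variance of the aggregated update enters standard convergence bounds for federated averaging \cite{li,f3ast}. Chen, Horv\'ath and Richt\'arik \cite{chen} optimize sampling probabilities, and Fraboni et al.\ \cite{fraboni} analyze the effect of covariances between aggregation weights. There the server is free to choose the law of the sample.

\paragraph{Client availability.}
Convergence under a given participation process is studied in \cite{wangji,rodio}. In \cite{f3ast} the server shapes that process, using gradient scheduling \cite{stolyar} to optimize first moments. We ask which second moments can accompany them.

\subsection{Client sampling and dependent rounding}
When all clients are always available, our question is one of dependent rounding. Chekuri, Vondr\'ak and Zenklusen obtained Chernoff bounds for matroids \cite{cvz10} and, at a $1-\eps$ loss, for matchings and intersections of two matroids \cite{cvz11}. Rounding controls the variance \emph{given} the available set. It leaves untouched the variance caused by the available set, which is all of the variance in the example above.

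With random availability, $\calR$ is the analogue of the set of feasible reduced forms in auction theory \cite{border}. Contention resolution schemes \cite{cvz14} achieve particular points of it: a constant multiple of the availability vector, when that vector is feasible on average. Adamczyk et al.\ \cite{adamczyk} recently proved lower-tail bounds for matroid contention resolution. Alon et al.\ \cite{alon} obtain concentration by slightly lowering sampling probabilities, an idea we also use. Our bounds cover the whole region, up to $\eps$, without assuming feasibility on average.

The closest work for matchings concerns stochastic matching with few queries \cite{bdh,ds,abgr,behnezhad,settling}. In particular, Behnezhad \cite{behnezhad} replaces a random matching by one with the same vertex marginals and small total covariance between vertices. We need a bound on every linear combination of \emph{edge} indicators, relative to the edge rates. One step of our proof, Lemma~\ref{lem:thin}, is a per-edge form of the sparsification theorems of this literature, and it uses their division into crucial and non-crucial edges.

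We borrow several other tools. Regularization is used for stable combinatorial algorithms in \cite{lvyz}. Separated weight classes appear in \cite{gp}, and overlapping weight ranges in \cite{bcdlst}. Lemma~\ref{lem:reverse} is a reverse hypercontractive estimate in the spirit of \cite{mos}, proved by a coupling in the style of \cite{marton}.

\section{Methods}

We first define the quantity to be controlled, then treat constraints in order of increasing generality, and finally return to the aggregated update. Proofs not given here are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph{Availability and communication constraints.}
Let $\calU=\{1,\dots,N\}$ be the set of clients. In a given round, a random set $A\subseteq\calU$ is available. We write $A_k$ for the indicator of $k\in A$. The sets that the network can serve form a family $\calI$, and $P$ is the convex hull of their indicator vectors.

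\begin{assumption}
\label{as:main}
The variables $A_k$ are independent, with means $q_k>0$. The family $\calI$ is closed under taking subsets and contains all singletons.
\end{assumption}

This assumption is in force throughout. Section~\ref{sec:variance} lets $q$ and $\calI$ depend on a common random state. A bound on $|S|$ is a matroid constraint, and so are nested quotas on clusters of clients. Two unrelated systems of quotas, such as one for gateways and one for channels, give an intersection of two matroids. If each client occupies its own pair of exclusive resources, then $\calI$ consists of the matchings of a simple graph whose edges are the clients.

\paragraph{Selection policies.}
A \emph{policy} observes $A$ and selects, possibly at random, a set $S\subseteq A$ with $S\in\calI$. Its rate vector is $\E\one_S$. The set $\calR=\calR(q)$ of rate vectors is a downward-closed polytope.

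\begin{definition}
A random vector $x\ge0$ has \emph{dispersion at most $\kappa$} if $\Cov(x)\preceq\kappa\diag(\E x)$, that is, if
\[
\Var(a\cdot x)\le\kappa\sum_k a_k^2\,\E x_k\qquad\text{for all }a\in\mathbb R^N .
\]
The dispersion of a policy is that of $\one_S$. The \emph{overload} of the system is $\omega=\min\{t\ge1:q/t\in\calR\}$.
\end{definition}

Independent sampling has dispersion at most $1$. Discarding selected clients independently preserves any dispersion bound $\kappa\ge1$, so rates ``at least $(1-\eps)r$'' can always be made exact. Picking one client uniformly and selecting it if available shows that $\omega\le N$.

\subsection{Smoothed priority selection for one matroid}

A \emph{priority rule} draws an order of the clients independently of $A$. It then scans the available clients in that order and accepts each one that keeps the selection feasible. For a matroid, this greedy procedure maximizes any nonnegative linear objective under the corresponding order. By separation, every $r\in\calR$ is therefore dominated by the rates of a priority rule. The selection step of \textsc{F3ast} is a greedy step of this kind.

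Algorithm~\ref{alg} runs the rule on slightly thinned copies of $A$, averages the results, and rounds the average. The thinning level is random, which keeps the system away from sharp thresholds such as $X\approx K$ in Section~\ref{sec:intro}.

\begin{algorithm}[h]
\caption{Smoothed priority selection}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE available set $A$, a priority rule, $\eps\in(0,1)$
\STATE $m\gets1/\eps-1$
\FOR{$i=1\to N$, independently}
\STATE draw $\tau\in[0,1]$ with density $m\tau^{m-1}$
\STATE retain each client of $A$ independently with probability $\tau$
\STATE $S_i\gets$ output of the priority rule on the retained clients
\ENDFOR
\STATE $S\gets$ swap rounding \cite{cvz10} of $\hat x=\frac1N\sum_i\one_{S_i}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:one}
Let $\calI$ be a matroid. For every $A$, Algorithm~\ref{alg} selects each client with at least $1-\eps$ times the probability that the priority rule does. Its dispersion is at most $2/\eps+5$. Moreover, for all $a\in[0,1]^N$ and $t>0$,
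\[
\Pr\Big[\big|\sqrt{a\cdot\one_S}-\sqrt{\E\,a\cdot\one_S}\big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{1/\eps+3}\Big).
\]
In particular, these bounds can be attained at rates at least $(1-\eps)r$ for every $r\in\calR$.
\end{theorem}

\subsection{Two matroids and matchings}

Beyond one matroid, priority rules no longer span the rate region. The arrival of a single client can change an optimal selection along an arbitrarily long alternating path. A low-variance policy exists nevertheless.

\begin{theorem}
\label{thm:two}
Let $\calI$ be the intersection of two matroids. For every $r\in\calR$ and $\eps\in(0,1)$, some policy has rates at least $(1-\eps)r$ and dispersion $O(\eps^{-7}\log^2(1+\omega))$.
\end{theorem}

\begin{theorem}
\label{thm:match}
Let $\calI$ be the matchings of a simple graph. For every $r\in\calR$ and $\eps\in(0,1)$, some policy has rates at least $(1-\eps)r$ and dispersion at most $(2/\eps)^{O(1/\eps)}$. For bipartite graphs the dispersion can be made $O(\eps^{-10})$.
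\end{theorem}

The proofs start from a duality argument. A dual certificate assigns each client a value $\theta_k$ and an update $v_k$. Clients whose update is large compared with their value can be dropped, so one may assume $\|v_k\|^2\le\theta_k$. It then suffices to build a selection of nearly maximal value that responds gently to changes in availability. We do this by regularization. The values can have an unbounded range, so we must keep clients from reacting to much more valuable ones. Lemma~\ref{lem:local} shows that this costs little. For matchings, the resulting bound is logarithmic in $\omega$, which is strong enough to reduce $\omega$ itself to a constant.

\subsection{Arbitrary communication constraints}

Some constraints force correlation even under full availability. For example, the network may serve only one of two large groups at a time. Up to a logarithm in the rates, obstructions present under full availability are the only ones.

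\begin{theorem}
\label{thm:general}
Suppose that for every $x\in P$ there is a random member of $\calI$ with mean $\alpha x$ and dispersion at most $\kappa$. Then for every $q$ and every $r\in\calR(q)$, some policy has rates at least $\alpha r/(1500\log 2N)$ and dispersion at most $\kappa+1$.
\end{theorem}

\subsection{Bounding the variance of the global update}
\label{sec:variance}

Suppose the updates are independent of each other and of $S$, with means $\bar v_k$ and variances $\sigma_k^2$. Consider a policy with dispersion $\kappa$ and rates $r'\ge(1-\eps)r$. The estimate $\Delta=\sum_{k\in S}(p_k/r_k')v_k$ is unbiased, and conditioning on $S$ gives
\begin{equation}
\label{eq:fl}
\Var(\Delta)\le\frac1{1-\eps}\sum_k\frac{p_k^2}{r_k}\big(\sigma_k^2+\kappa\|\bar v_k\|^2\big).
\end{equation}
So the gradient noise term stays within a factor $1/(1-\eps)$ of its value at $r$, and the sampling term has the form of $H(r)$.

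\paragraph{Time-varying systems.}
Now let the server observe a finite random state $\xi$, such as the time of day or the current capacity. Given $\xi$, let Assumption~\ref{as:main} hold with parameters $q^\xi$ and $\calI^\xi$, and let $\calR^\xi$ be the rate region. An \emph{unbiased scheme} is a policy together with any random weights $w$ that are supported on $S$ and have mean $p$. Define
\begin{align*}
V^*&=\inf_{\text{schemes}}\ \sup_{\|v_k\|\le1}\Var\Big(\sum_kw_kv_k\Big),\\
H^*&=\inf_{r^\xi\in\calR^\xi,\ \E u^\xi=p}\bigg\{\E\sum_k\frac{(u_k^\xi)^2}{r_k^\xi}+\sup_{\|v_k\|\le1}\Var\Big(\sum_ku^\xi_kv_k\Big)\bigg\},
\end{align*}
where the $v_k$ are fixed vectors of any dimension and $0/0=0$. With a single state, $H^*=\min_{r\in\calR}H(r)$.

\begin{corollary}
\label{cor:fl}
If every $\calI^\xi$ is a matroid, then $\frac12(H^*-\|p\|^2)\le V^*\le18H^*$. The same holds for matching constraints with another absolute constant in place of $18$.
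\end{corollary}

\begin{proof}
Given a scheme, let $u^\xi=\E[w\mid\xi]$ and $r^\xi=\E[\one_S\mid\xi]$. Its worst-case variance is at least the second term in braces, by conditioning. Taking the $v_k$ orthonormal, it is also at least $\sum_k\E w_k^2-\|p\|^2$, and $\E[w_k^2\mid\xi]\ge(u_k^\xi)^2/r_k^\xi$ by Cauchy--Schwarz. Averaging the two bounds proves the first inequality.

Conversely, fix $u^\xi$ and $r^\xi$. By Theorem~\ref{thm:one}, in state $\xi$ we can serve rates $r^\xi/2$ with dispersion $9$. Give each selected client the weight $2u_k^\xi/r_k^\xi$ and apply the law of total variance. For matchings use Theorem~\ref{thm:match}.
\end{proof}

\section{Examples}

\subsection{A cardinality constraint}

\begin{proposition}
\label{prop:card}
In the system of Section~\ref{sec:intro}, let $\eps\sqrt K\le1/32$. Every policy with rates at least $(1-\eps)r$ has dispersion at least $\sqrt K/32$. For $0<\eps\le1/32$ and $K=\lfloor1/(32\eps)\rfloor^2$, this is $\Omega(1/\eps)$.
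\end{proposition}

\begin{proof}
Let the policy select $X'$ phones and $Y'$ desktops. We have $\E Y=\frac K2\binom{2K}K4^{-K}\ge\sqrt K/4$, so $\E Y'\ge\sqrt K/8$. The variable $\min(X,K)-X'$ is nonnegative and has mean at most $\eps K$. It bounds $Y'$ on the event $X\ge K$, whose probability is at least $1/2$. Hence
\[
\E[Y'\mid X\ge K]\le2\eps K\le\E Y'/2 .
\]
Conditioning on this event and its complement gives $\Var Y'\ge(\E Y'/2)^2$. The dispersion is at least $\Var Y'/\E Y'\ge\sqrt K/32$.
\end{proof}

\subsection{Three systems of quotas}

The next example is the familiar coexistence of two phases among the independent sets of a bipartite expander.

\begin{proposition}
\label{prop:three}
For infinitely many $N$ there is an intersection of three partition matroids, with all clients always available and $r=\frac12\one\in\calR$, for which rates at least $0.99r$ force dispersion at least $0.3N$.
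\end{proposition}

\begin{proof}
Take a $3$-regular bipartite Ramanujan graph with $n=N/2$ vertices on each side \cite{mss}. The clients are its vertices, and $\calI$ consists of its independent sets. The edges split into three perfect matchings, each of which defines a partition matroid. Selecting a random side achieves $r$.

Let $S$ occupy fractions $a$ and $b$ of the two sides. The expander mixing lemma gives $9ab\le8(1-a)(1-b)$, that is, $ab\le8(1-a-b)$. If $\E a,\E b\ge0.495$, then $\Cov(a,b)\le0.08-0.495^2<-0.16$. Thus $\Var(na-nb)\ge-4n^2\Cov(a,b)>0.6n^2$, while $\E|S|\le n$.
\end{proof}

\section{Conclusion}

Achievable participation rates need not be achievable with low variance. Under matroid and matching constraints they become so after an arbitrarily small proportional reduction, with a variance factor that does not depend on the size of the system. Several questions remain. We do not know whether the dependence on $\omega$ in Theorem~\ref{thm:two} is necessary, and we have determined the optimal dependence on $\eps$ only for one matroid. Beyond one matroid our policies depend on $q$, and we do not give efficient procedures for learning them. Finally, all bounds concern a single round. Correlation across rounds is a separate issue.

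\appendix

\section*{Supplementary Material}

Appendix~\ref{app:notation} lists notation and the published facts we use. Appendix~\ref{app:ext} records two further consequences, and Appendix~\ref{app:proofs} contains the proofs.

\section{Notation and Definitions}
\label{app:notation}

We write $x(B)=\sum_{k\in B}x_k$, and $x\one_B$ is $x$ with the coordinates outside $B$ set to zero. For a random vector, $\Var X=\E\|X-\E X\|^2$. A \emph{fractional policy} is a random $x\in P$ supported on $A$. Its mean lies in $\calR$.

\begin{itemize}
\item[(F1)] \cite[Theorems 3.1 and 6.6]{blm}. Let $f$ be a bounded function of independent variables, and let $f_k$ not depend on the $k$th variable. Then $\Var f\le\sum_k\E\|f-f_k\|^2$. For real-valued $f$ and real $\lambda$, with $u_k=-\lambda(f-f_k)$,
\[
\lambda\E[fe^{\lambda f}]-\E e^{\lambda f}\log\E e^{\lambda f}\le\sum_k\E\big[e^{\lambda f}(e^{u_k}-1-u_k)\big].
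\]
\item[(F2)] \cite{cvz10}. Swap rounding turns a point $x$ of a matroid polytope, in polynomial time, into a random independent set $S$ with mean $x$. For every $B$, it satisfies $\Pr[B\subseteq S]\le\prod_{k\in B}x_k$ and $\Pr[B\cap S=\emptyset]\le\prod_{k\in B}(1-x_k)$.
\item[(F3)] (Edmonds; see \cite{schrijver}.) For two matroids with polytopes $P_1,P_2$, we have $P=P_1\cap P_2$. The matching polytope consists of the $x\ge0$ with mass at most $1$ at each vertex and mass at most $t$ inside each set of $2t+1$ vertices.
\item[(F4)] (Edmonds; see \cite{schrijver}.) For a matroid with polytope $P_1$ and for $y\ge0$, let $\Phi(y)=\min_T\{\rk(T)+y(\calU\setminus T)\}$. Then $\{x\in P_1:x\le y\}$ is a polymatroid with rank function $B\mapsto\Phi(y\one_B)$. The increments of this function along any order form a point of that polymatroid.
\item[(F5)] (Brualdi; see \cite{schrijver}.) For independent sets $I,J$ of a matroid, one can assign to each $j\in J\setminus I$ at most one \emph{partner} in $I\setminus J$, with no partner used twice, so that adding $j$ to $I$ and removing its partner gives an independent set.
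\end{itemize}

\section{Extensions and Problem Variations}
\label{app:ext}

\paragraph{Contention resolution.}
A $c$-balanced contention resolution scheme at $q$ is a policy with rates at least $cq$, so its existence gives $\omega\le1/c$. By Theorems~\ref{thm:two} and~\ref{thm:match}, any balance $c$ attainable for two matroids or for matchings is attainable up to a factor $1-\eps$ with dispersion depending only on $c$ and $\eps$. This includes the optimal balance, whatever its value.

\paragraph{Dependent availability.}
The dispersion bound of Theorem~\ref{thm:one} uses independence only through the first inequality in (F1). If the law of $A$ instead satisfies $\Var f\le\lambda\sum_k\E(f(A)-f(A\setminus\{k\}))^2$ for all $f$, the same proof gives dispersion at most $2\lambda(1/\eps+1)+3$.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}

Let $x(A)=\E[\one_{S_1}\mid A]=\E[\one_S\mid A]$. For $j\ne k$, put $D_{jk}=x_j(A\setminus\{k\})-x_j(A)$.

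\begin{lemma}
\label{lem:influence}
For every $A$, the rate guarantee of Theorem~\ref{thm:one} holds, and
\[
D_{jk}\ge0,\qquad\sum_{j\ne k}D_{jk}\le x_k(A),\qquad\sum_{k\ne j}D_{jk}\le(m+1)x_j(A).
\]
\end{lemma}

\begin{proof}
All claims are linear in the priority rule, so fix the order. For $j\in A$, let $h(\tau,A)$ be the probability that $j$ is not spanned by the retained clients preceding it, at thinning level $\tau$. Then
\[
x_j(A)=\int_0^1m\tau^mh(\tau,A)\,d\tau .
\]
The function $h$ is nonincreasing in both arguments. Hence $D_{jk}\ge0$ and $x_j(A)\ge\frac m{m+1}h(1,A)$, which is the rate guarantee.

The sum $\sum_jx_j(A)$ is the expected rank of the retained set. It is nondecreasing in $A$, which gives the second inequality.

Finally, $h$ is multilinear in the retention probabilities of the individual clients, and removing $k$ sets one of these to zero. This gives the Margulis--Russo identity $\sum_{k\ne j}[h(\tau,A\setminus\{k\})-h(\tau,A)]=-\tau\,\partial_\tau h$. Integrating by parts,
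\[
\sum_{k\ne j}D_{jk}=-\int_0^1m\tau^{m+1}\partial_\tau h\,d\tau=(m+1)x_j(A)-mh(1,A).\qedhere
\]
\end{proof}

Put $c=m+2=1/\eps+1$, $f=a\cdot x(A)$ and $f_k=a\cdot x(A\setminus\{k\})$. Then $f-f_k=a_kx_k-\sum_{j\ne k}a_jD_{jk}$.

\paragraph{Dispersion.}
By Cauchy--Schwarz and Lemma~\ref{lem:influence},
\[
\sum_k(f-f_k)^2\le2\sum_k\Big(a_k^2x_k+\sum_{j\ne k}a_j^2D_{jk}\Big)\le2c\sum_ja_j^2x_j .
\]
So $\Var f\le2c\sum_ja_j^2\E x_j$ by (F1). Given $A$, the variance of $a\cdot\hat x$ is at most $\frac1N\E[(a\cdot\one_{S_1})^2\mid A]\le\sum_ja_j^2x_j$. Given $\hat x$, the coordinates of $\one_S$ are negatively correlated by (F2). Splitting $a$ into its positive and negative parts, the conditional variance of $a\cdot\one_S$ is at most $2\sum_ja_j^2\hat x_j$. The three contributions give dispersion at most $2c+3=2/\eps+5$.

\paragraph{Tails.}
Let $a\in[0,1]^N$, $\mu=\E f$ and $\psi(\lambda)=\log\E e^{\lambda f}$. Lemma~\ref{lem:influence} gives $|f-f_k|\le1$ and $\sum_k|f-f_k|\le cf$. Since $e^u-1-u\le u^2$ for $|u|\le1$, (F1) yields $\lambda\psi'-\psi\le c\lambda^2\psi'$ for $|\lambda|\le1$. Equivalently, $(\psi/\lambda)'\le c\psi'$. Integrating from $0$ gives
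\[
\psi(\lambda)\le\frac{\lambda\mu}{1-c\lambda},\qquad-1\le\lambda<1/c .
\]
Expanding the exponential as a product and using (F2), $\E[e^{\lambda a\cdot\one_S}\mid\hat x]\le\exp((e^\lambda-1)a\cdot\hat x)$ for every real $\lambda$. Given $A$, the variable $a\cdot\hat x$ is a sum of independent variables in $[0,1]$, so also $\E[e^{\lambda a\cdot\hat x}\mid A]\le\exp((e^\lambda-1)f)$. Now $e^\lambda-1\le\lambda/(1-\lambda)$ for $\lambda<1$. Composing the three bounds, with $b=c+2=1/\eps+3$,
\[
\log\E e^{\lambda a\cdot\one_S}\le\frac{\lambda\mu}{1-b\lambda},\qquad\lambda<1/b .
\]
Markov's inequality with $\lambda=(1-\sqrt{\mu/y})/b$ bounds the tail beyond $y$, on either side of $\mu$, by $\exp(-(\sqrt y-\sqrt\mu)^2/b)$. \qed

\subsection{Tools for two matroids and matchings}
\label{app:tools}

Let $L\ge21$ be an integer and $\delta=1/L$. For $\theta\ge0$, write $\OPT=\max_{r\in\calR}\theta\cdot r$.

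\begin{lemma}[Duality]
\label{lem:dual}
Let $0<\beta<1/2$. Suppose that for all $\theta\ge0$ and all vectors $v_k$ with $\|v_k\|^2\le\theta_k$, some fractional policy satisfies
\[
\E\,\theta\cdot x\ge(1-\beta)\OPT,\qquad\Var\Big(\sum_kx_kv_k\Big)\le\Lambda\,\OPT .
\]
Then for every $r\in\calR$, some fractional policy has mean at least $(1-2\beta)r$ and dispersion at most $\Lambda/\beta$.
\end{lemma}

\begin{proof}
Put $r'=(1-2\beta)r$ and $\kappa=\Lambda/\beta$. Replacing $x$ by $\E[x\mid A]$ can only reduce variances, so we consider deterministic maps $A\mapsto x(A)$. These form a compact convex set. The function
\[
\Psi(x;\alpha,G)=\alpha\cdot(\E x-r')+\tr\big(G(\kappa\diag(r')-\Cov x)\big)
\]
is concave in $x$ and linear in $(\alpha,G)$, where $\alpha\ge0$, $G\succeq0$ and $\|\alpha\|_1+\tr G=1$. By the minimax theorem, it suffices to make $\Psi\ge0$ for each fixed $(\alpha,G)$.

Let $B=\{k:\alpha_k>\kappa G_{kk}\}$ and $\theta=\alpha\one_B$. Choose vectors with $v_j\cdot v_k=\kappa G_{jk}$ on $B$, and set $v_k=0$ elsewhere. Take the policy given by the hypothesis and set its coordinates outside $B$ to zero. Then
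\[
\alpha\cdot\E x-\tr(G\Cov x)\ge(1-2\beta)\OPT\ge\theta\cdot r'\ge\alpha\cdot r'-\kappa\sum_kG_{kk}r_k' .\qedhere
\]
\end{proof}

The next lemma is a covariance version of the rounding theorem of \cite{cvz11}. It uses their device of cutting alternating paths.

\begin{lemma}[Rounding]
\label{lem:round}
For two matroids or for matchings, and for every $x\in P$, some random member of $\calI$ has mean $\bar x=(1-\delta)x$ and dispersion at most $4L$.
\end{lemma}

\begin{proof}
We define a Markov chain on $\calI$. From state $I$, draw $J\in\calI$ with mean $x$. Join each $j\in J\setminus I$ to its partners under (F5) in the two matroids or, for matchings, to the adjacent edges of $I$. This gives a bipartite graph on $I\triangle J$ with maximum degree two.

On each path or cycle, list the elements of $J$ in order and delete every $L$th one, with a uniform offset. Each is deleted with probability $\delta$. Call the remaining components \emph{pieces}. A piece has at most $4L$ elements. In addition, make each element of $I\cap J$ a one-element piece with probability $\delta$.

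For a piece $\sigma$, let $d_\sigma=\one_{\sigma\setminus I}-\one_{\sigma\cap I}$. We claim that $\one_I+d_\sigma/N\in P$. For matchings, $I\triangle\sigma$ is itself a matching. For either of two matroids, perform the single exchange of each $j\in\sigma\setminus I$ with probability $1/N$, mutually exclusively. The mean of the result dominates $\one_I+d_\sigma/N\ge0$, because the partners are distinct and lie in $\sigma$. The claim follows from (F3).

Choose each piece with probability $1/N$, mutually exclusively, and move to a random $I'\in\calI$ with mean $\one_I+d_\sigma/N$. If no piece is chosen, let $I'=I$. The set $I'$ agrees with $I$ outside $\sigma$, so $|I\triangle I'|\le4L$. With $t=N^{-2}$, an element $k\notin I$ enters with probability $t\bar x_k$, and an element $k\in I$ leaves with probability $t(1-\bar x_k)$.

Let $I$ follow a stationary distribution. Then $\E\one_I=\bar x$. For $f(I)=a\cdot(\one_I-\bar x)$ we have $\E[f(I')\mid I]=(1-t)f(I)$. Therefore
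\[
2t\,\E f(I)^2=\E(f(I')-f(I))^2\le4L\sum_ka_k^2\Pr[k\in I\triangle I']\le8Lt\sum_ka_k^2\bar x_k .\qedhere
\]
\end{proof}

We will verify the hypothesis of Lemma~\ref{lem:dual} with $\beta=10\delta$. Rounding the resulting fractional policy then gives
\begin{equation}
\label{eq:final}
\text{rates at least }(1-21\delta)r\quad\text{and dispersion at most }L\Lambda+4L .
\end{equation}

\paragraph{A regularized selection.}
Fix $\theta$ and the $v_k$. Remove the clients with $\theta_k=0$, and number the others so that $\theta_1\ge\theta_2\ge\cdots$. By the definition of overload,
\begin{equation}
\label{eq:omega}
\E\,\theta(A)/\omega\le\OPT .
\end{equation}
Let $\gamma=\delta/(2\log(1+\omega))$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=\delta u+\gamma\log(1+\omega u)$. Then $\varphi(1)\le\delta$, and for $u,u'\ge0$,
\begin{equation}
\label{eq:curv}
(\varphi'(u)-\varphi'(u'))(u-u')\ge\delta(u-u')^2+\gamma\chi(u,u'),\qquad\chi(u,u'):=\frac{(u-u')^2}{\max(u,u')+1/\omega}.
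\end{equation}
For $z\in[0,1]^N$, let
\[
y(z)=\arg\max_{y\in P}\sum_k\theta_k\big(z_ky_k-\varphi(y_k)\big).
\]
Since $P$ is downward closed, $z_k=0$ implies $y_k(z)=0$. For $y=y(z)$ and $y'=y(z')$, adding the two first-order conditions gives
\[
\sum_k\theta_k(\varphi'(y_k)-\varphi'(y_k'))(y_k-y_k')\le\sum_k\theta_k(z_k-z_k')(y_k-y_k').
\]
By Cauchy--Schwarz and the first term of \eqref{eq:curv}, the right side is at most $L\sum_k\theta_k(z_k-z_k')^2$. The second term of \eqref{eq:curv} then gives
\begin{equation}
\label{eq:stable}
\sum_k\theta_k\chi(y_k,y_k')\le\frac L\gamma\sum_k\theta_k(z_k-z_k')^2 .
\end{equation}

We evaluate this map at a continuous version of $A$. Independently for each $k$, let $U_k$ be uniform on $(0,1)$ with probability $\delta$ and uniform on $(1-\delta,1)$ otherwise. Its density is at least $\delta$, and its mean is at least $1-\delta$. Put $Z_k=A_kU_k$. For any set $B$, compare $y(Z\one_B)$ with $\one_{S\cap B}$, where $S$ is a policy with rates $r$ that ignores $U$. This gives
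\begin{equation}
\label{eq:value}
\E\,\theta\cdot y(Z\one_B)\ge\E\sum_{k\in S\cap B}\theta_k(U_k-\delta)\ge(1-2\delta)\sum_{k\in B}\theta_kr_k .
\end{equation}

\begin{lemma}[Variance]
\label{lem:smooth}
Let $Q\subseteq[0,1]^N$ be compact and convex with nonempty interior. Let $\tilde y:[0,1]^N\to Q$ satisfy $\tilde y_k(z)=0$ whenever $z_k=0$, and let $g:Q\to P$ satisfy $g(y)\le y$. Suppose that $\E\,\theta\cdot\tilde y(Z)\le2\OPT$ and that, for all arguments,
\begin{align}
\sum_k\chi(\tilde y_k(z),\tilde y_k(z'))&\le\Lambda_0\|z-z'\|^2,\label{eq:h1}\\
\sum_k\sqrt{\theta_k}\,|g_k(y)-g_k(y')|&\le4\sum_k\sqrt{\theta_k}\,|y_k-y_k'|.\label{eq:h2}
\end{align}
Then $x=g(\tilde y(Z))$ is a fractional policy with $\Var(\sum_kx_kv_k)\le48L\Lambda_0\OPT$.
\end{lemma}

\begin{proof}
The vector $x$ lies in $P$ and is supported on $A$. By \eqref{eq:h2}, the map $G=\sum_kg_kv_k$ is $4\sqrt{\theta_j}$-Lipschitz in its $j$th argument. By shrinking toward an interior point and mollifying, it is a uniform limit of smooth maps with $\|\partial_jG\|^2\le16\theta_j$. So assume that $G$ is smooth.

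Let $f=G\circ\tilde y$, which is Lipschitz. Apply (F1), obtaining $f_k$ by setting $Z_k=0$. By Cauchy--Schwarz and the lower bound on the density of $U_k$,
\[
\Var f(Z)\le\sum_k\E\Big[A_k\int_0^1\|\partial_kf\|^2\,dz_k\Big]\le L\,\E\sum_{k\in A}\|\partial_kf(Z)\|^2 .
\]
Given $A$, the Jacobian $J=(\partial_k\tilde y_j)_{j,k\in A}$ exists almost surely. By \eqref{eq:h1}, $JJ^{\top}\preceq\Lambda_0\diag(\tilde y_j+1/\omega)$. Hence the last sum is at most $16\Lambda_0\sum_{j\in A}\theta_j(\tilde y_j+1/\omega)$. Take expectations and use \eqref{eq:omega}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Inequality \eqref{eq:stable} is weighted by $\theta$, whereas \eqref{eq:h1} is not. We bridge the difference by letting each client ignore those of much larger value. Let $\Gamma=8L^2/\gamma$. For $s\in2^{\mathbb Z}$, define
\[
y^{(s)}(z)=y(z\one_{\{k:\theta_k\le\Gamma s\}}),\qquad\tilde y_j=y_j^{(s)}\quad\text{if }s/2<\theta_j\le s .
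\]
Apply \eqref{eq:stable} to $y^{(s)}$, divide by $s/2$, and sum over $s$. Since $\sum_{s\ge\theta_k/\Gamma}\theta_k/s\le2\Gamma$, we obtain \eqref{eq:h1} with $\Lambda_0=4\Gamma L/\gamma$. It remains to show that $\tilde y$ is close to $y$ and to restore feasibility.

\begin{lemma}
\label{lem:clip}
Let $y$ and $y'$ maximize the linear objectives $\pi$ and $\pi'$ over a matroid polytope. If $\psi$ is continuous and nondecreasing with $\psi(0)=0$, then $\sum_k\psi(\pi_k-\pi_k')(y_k-y_k')\ge0$.
\end{lemma}

\begin{proof}
By linearity, assume that $y$ and $y'$ are vertices. By continuity, we may perturb $\pi$ and $\pi'$ so that these vertices are the unique maximizers. We may also assume that, on the segment from $\pi'$ to $\pi$, ties between two weights or between a weight and zero occur one at a time.

Follow the greedy solution along this segment, and write $d=\pi-\pi'$. The solution changes in only three ways. An element $j$ replaces an element $i$ that it overtakes, in which case $d_j>d_i$. An element $j$ enters as its weight becomes positive, in which case $d_j>0$. Or an element $i$ leaves as its weight becomes negative, in which case $d_i<0$. None of these decreases the sum of $\psi(d_k)$ over the solution.
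\end{proof}

\begin{lemma}[Locality in value]
\label{lem:local}
For all $z$ and $s$, with $y=y(z)$ and $y'=y^{(s)}(z)$,
\[
\gamma\sum_{k:\theta_k\le s}\theta_k\chi(y_k,y_k')\le2s\sum_{k:\theta_k>\Gamma s}y_k .
\]
\end{lemma}

\begin{proof}
The point $y$ maximizes the linear objective $w_k=\theta_k(z_k-\varphi'(y_k))$ over $P_1\cap P_2$. We have $0\le w_k\le\theta_k$. The lower bound follows from $\varphi'(0)=0$ when $y_k=0$, and from downward closure otherwise.

Linear programming duality gives $\pi^1,\pi^2\ge0$ such that $y$ maximizes $\pi^i$ over $P_i$ and $\pi^1+\pi^2\ge w$, with equality where $y_k>0$. Lowering the entries where $y_k=0$, we obtain the usual weight splitting $\pi^1+\pi^2=w$. Define $w',\pi'^1,\pi'^2$ from $y'$ in the same way, and put $d^i=\pi^i-\pi'^i$. Then $|d^i_k|\le\theta_k$.

Apply Lemma~\ref{lem:clip} in both matroids, with $\psi(u)=\max(-s,\min(u,s))$:
\[
0\le\sum_k\big(\psi(d_k^1)+\psi(d_k^2)\big)(y_k-y_k').
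\]
If $\theta_k>\Gamma s$, then $y_k'=0$ and the $k$th term is at most $2sy_k$. Otherwise,
\[
d_k^1+d_k^2=-\theta_k(\varphi'(y_k)-\varphi'(y_k')).
\]
Since $\psi$ is odd and nondecreasing, $\psi(d_k^1)+\psi(d_k^2)$ is zero or has the sign of $d_k^1+d_k^2$, so the term is nonpositive. If moreover $\theta_k\le s$, no clipping occurs, and by \eqref{eq:curv} the term is at most $-\gamma\theta_k\chi(y_k,y_k')$.
\end{proof}

Take $z=Z$ and sum over $s$. This gives $\sum_k\theta_k\chi(y_k,\tilde y_k)\le\frac4{\gamma\Gamma}\theta\cdot y=\frac{\delta^2}2\theta\cdot y$. Put $D=\sum_k\theta_k|y_k-\tilde y_k|$ and $M=\theta\cdot y+\theta(A)/\omega$. By Cauchy--Schwarz, $D^2\le\frac{\delta^2}2M(M+D)$, which implies $D\le\delta M$. Since $y(Z)$ is a fractional policy, \eqref{eq:omega} gives
\begin{equation}
\label{eq:close}
\E D\le2\delta\,\OPT .
\end{equation}
In particular, $\E\,\theta\cdot\tilde y\le2\OPT$.

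\paragraph{Restoring feasibility.}
For the first matroid, with $\Phi$ as in (F4), define
\[
g^1_j(y)=\Phi(y\one_{\{1,\dots,j\}})-\Phi(y\one_{\{1,\dots,j-1\}}).
\]
Then $g^1(y)\in P_1$ and $g^1(y)\le y$, with equality if $y\in P_1$. The function $\Phi$ is submodular. Indeed, if $T,T'$ attain $\Phi(y),\Phi(y')$, then using $T\cup T'$ and $T\cap T'$ shows that $\Phi(y\vee y')+\Phi(y\wedge y')\le\Phi(y)+\Phi(y')$.

Suppose $y_k$ increases by $t$. The entries of $g^1$ before $k$ are unchanged, and entry $k$ increases by at most $t$. Later entries do not increase, by submodularity, and the total $\Phi(y)$ does not decrease. So the later entries lose at most $t$ in total. It follows that $g^1$ is $2$-Lipschitz in every weighted $\ell_1$ norm with nonincreasing weights.

Define $g^2$ likewise for the second matroid, and let $g=g^2\circ g^1$ on $Q=[0,1]^N$. This map takes values in $P$ and fixes $P$. It is $4$-Lipschitz for the weights $\sqrt\theta$, which is \eqref{eq:h2}, and for the weights $\theta$. By \eqref{eq:value} and \eqref{eq:close},
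\[
\E\,\theta\cdot g(\tilde y)\ge\E\,\theta\cdot y-4\E D\ge(1-10\delta)\OPT .
\]
Lemma~\ref{lem:smooth} gives $\Lambda=48L\Lambda_0=O(L^6\log^2(1+\omega))$. Now apply \eqref{eq:final} with $L=\lceil21/\eps\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:match}}

We first prove a bound that is logarithmic in $\omega$, and then use that bound to reduce $\omega$.

\paragraph{Value classes.}
Fix $\theta>0$ and $r\in\calR$. Give edge $e$ the level $\lfloor\log_L\theta_e\rfloor$. Some residue class of levels modulo $L$ carries at most a $\delta$ fraction of $\theta\cdot r$. Remove its edges. The remaining runs of consecutive levels define classes $\calU_i$. Within a class, values differ by a factor of at most $W=L^L$. If $e$ lies $n\ge1$ classes below $f$, then $\theta_e\le\delta^n\theta_f$.

On the remaining edges, let $Q=\{y:y\one_{\calU_i}\in P\text{ for all }i\}$ and
\[
g_e(y)=y_e\Big(1-\sum_{f\succ e}y_f\Big)_+,
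\]
where $f\succ e$ means that $f$ is adjacent to $e$ and lies in a higher class.

To see that $g(y)\in P$, draw independent matchings with means $y\one_{\calU_i}$. Delete each drawn edge $e$ for which some $f\succ e$ was drawn. The result is a matching whose mean is at least $g(y)$.

For $y\in Q$, the edges of one class adjacent to $f$ have mass at most $2$. Hence $\sum_{e:f\succ e}\theta_ey_e\le4\delta\theta_f$ and $\sum_{e:f\succ e}\sqrt{\theta_e}\,y_e\le2\sqrt{\theta_f}$. The first bound gives
\begin{equation}
\label{eq:merge}
\theta\cdot g(y)\ge(1-4\delta)\,\theta\cdot y .
\end{equation}
The second gives \eqref{eq:h2}, because $|g_e(y)-g_e(y')|\le|y_e-y_e'|+y_e\sum_{f\succ e}|y_f-y_f'|$.

\begin{lemma}
\label{lem:log}
For matchings, every $r\in\calR$ can be served at rates at least $(1-\eps)r$ with dispersion at most $(2/\eps)^{O(1/\eps)}\log(1+\omega)$.
\end{lemma}

\begin{proof}
Given $\theta$, form the classes using a rate vector that attains $\OPT$. Let $\tilde y(z)=\sum_iy(z\one_{\calU_i})$. Applying \eqref{eq:stable} within each class gives \eqref{eq:h1} with $\Lambda_0=WL/\gamma$. By \eqref{eq:value} and \eqref{eq:merge}, $\E\,\theta\cdot g(\tilde y(Z))\ge(1-7\delta)\OPT$. Since $g(\tilde y(Z))$ is a fractional policy, \eqref{eq:merge} also gives $\E\,\theta\cdot\tilde y(Z)\le2\OPT$. Apply Lemma~\ref{lem:smooth} and \eqref{eq:final} with $L=\lceil21/\eps\rceil$.
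\end{proof}

\begin{lemma}[Reducing the overload]
\label{lem:thin}
There is $C=C(L)$ such that, for every $r\in\calR(q)$, the coordinatewise minimum $q'=\min(q,Cr)$ satisfies $(1-8\delta)r\in\calR(q')$. One can take $\log C=L^{O(L)}$, and $\log C=O(L\log L)$ for bipartite graphs.
\end{lemma}

\begin{proof}
Remove the edges with $r_e=0$. Put $\eta=\delta/W$. Let $\kappa\ge1$ be the dispersion bound at accuracy $\eta$ and overload $C$ given by Lemma~\ref{lem:log}, or by Theorem~\ref{thm:two} for bipartite graphs. Let $\kappa'=2\kappa/\eta^2$. Since $\kappa$ is polylogarithmic in $C$, we can choose $C$ of the stated size with $C\ge8\kappa'/\eta^4$.

\emph{Step 1: a guarantee on the total shortfall.} We construct a fractional policy $x$, for an available set $A'$ with means $q'$, such that
\begin{equation}
\label{eq:short}
\|(r-\E x)_+\|_1\le3\eta\|r\|_1 .
\end{equation}
Call $e$ \emph{crucial} if $q_e\le Cr_e$. The other edges have $q_e'=Cr_e$ and $r_e<1/C$.

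The restriction of $r$ to the crucial edges is achievable from their availability alone, by simulating the other edges. So the crucial edges form a system with overload at most $C$. Choose a matching $M$ of available crucial edges, independently of the other edges, with rates exactly $(1-\eta)r_e$ and dispersion at most $\kappa$.

Let $f_u$ be the probability that vertex $u$ is unmatched by $M$. Let $\ell_u$ be the sum of $r_e$ over non-crucial edges at $u$. Then $f_u\ge\max(\eta,\ell_u)$. Put $\zeta_u=\one[u\text{ unmatched}]/f_u$, which has mean $1$. The dispersion bound gives
\[
\Var\Big(\sum_ua_uf_u\zeta_u\Big)\le\kappa\sum_{uv}(a_u+a_v)^2r_{uv}\le2\kappa\|a\|^2 .
\]
Hence $\Cov\zeta\preceq\kappa'I$. Also $\tr\Cov\zeta\le2\|r\|_1/\eta^2$.

For each non-crucial edge $uv$, let $b_{uv}=A'_{uv}\zeta_u\zeta_v/C$. Then $b_{uv}\le\eta^2$ and $\E b_{uv}=r_{uv}(1+\Cov(\zeta_u,\zeta_v))$. Summing over non-crucial edges and using Cauchy--Schwarz,
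\[
\sum_e|\E b_e-r_e|\le\sqrt{\|r\|_1/C}\,\sqrt{\kappa'\tr\Cov\zeta}\le\frac\eta2\|r\|_1 .
\]
The mass of $b$ at $u$ is $\zeta_uY_u$, where $Y_u=\sum_vA'_{uv}\zeta_v/C$ is a sum over non-crucial edges. We have $\E Y_u=\ell_u$, and conditioning on $\zeta$ gives
\[
\Var Y_u\le\frac{\ell_u}{C\eta^2}+\kappa'\sum_vr_{uv}^2\le\frac{2\kappa'\ell_u}C .
\]
Furthermore,
\[
(\zeta_uY_u-1-\eta)_+\le\frac{(Y_u-\ell_u-\eta^2)_+}\eta\le\frac{(Y_u-\ell_u)^2}{\eta^3}.
\]
Since $\sum_u\ell_u\le2\|r\|_1$, we can reduce $b$ to a vector $b'$ with mass at most $1+\eta$ at every vertex, at an expected total loss of at most $\frac\eta2\|r\|_1$.

The vector $b'/(1+\eta)$ has mass at most $\min(t+\frac12,\eta^2t(2t+1))\le(1+\eta)t$ inside any set of $2t+1$ vertices. So $b'/(1+\eta)^2\in P$ by (F3). It uses only vertices unmatched by $M$. Thus $x=\one_M+b'/(1+\eta)^2$ is a fractional policy. The two losses above and the scaling, which costs at most $2\eta r_e$ per edge, give \eqref{eq:short}.

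\emph{Step 2: a guarantee for each edge.} Fix $\theta>0$ and form the value classes for $\theta$ and $r$. Apply Step~1 to each class separately. Values within a class differ by a factor of at most $W$, so the class keeps at least a $1-3\eta W=1-3\delta$ fraction of its share of $\theta\cdot r$. Combine the classes using $g$. By \eqref{eq:merge},
\[
\max_{r'\in\calR(q')}\theta\cdot r'\ge(1-8\delta)\,\theta\cdot r .
\]
By continuity this holds for all $\theta\ge0$. Since $\calR(q')$ is convex and downward closed, separation proves the lemma.
\end{proof}

To prove the theorem, take $L=\lceil21/\eps\rceil$. The server turns availability $q$ into $q'$ by ignoring each available client $e$ independently with probability $1-q_e'/q_e$. By Lemma~\ref{lem:thin}, the new system achieves $(1-\eps/2)r\ge q'/(2C)$, so its overload is at most $2C$. Apply Lemma~\ref{lem:log} to this system with accuracy $\eps/2$. For bipartite graphs, apply Theorem~\ref{thm:two} instead, which gives dispersion $O(L^9\log^2L)$. \qed

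\subsection{Proof of Theorem~\ref{thm:general}}

Let $\mu$ be the law of $A$, and let $\rho\le1/4$. Form $A'$ by copying each coordinate of $A$ with probability $\rho$ and resampling it otherwise. Let $\mu_\rho$ be the law of $(A,A')$, and put $Tf(A)=\E[f(A')\mid A]$.

\begin{lemma}
\label{lem:reverse}
If $0\le f\le1$ has mean $c>0$ and $\mu(B)>0$, then $\E[Tf\mid B]\ge c\,(c\mu(B))^{67\rho}$.
\end{lemma}

\begin{proof}
We first show that any two laws $\nu,\nu'\ll\mu$ have a coupling $\pi$ with
\begin{equation}
\label{eq:coupling}
\KL(\pi\|\mu_\rho)\le(1+67\rho)(D+D'),\qquad D=\KL(\nu\|\mu),\quad D'=\KL(\nu'\|\mu).
\end{equation}
For finite measures we use $\KL(\alpha\|\beta)=\int\phi(d\alpha/d\beta)\,d\beta$ with $\phi(u)=u\log u-u+1$. This is nonnegative and jointly subadditive.

Consider a single coordinate, and let $u,u'$ be the densities of $\nu,\nu'$. Call a point \emph{bad} if $\min(u,u')<1/2$. Since $\phi>1/7$ on $[0,1/2]$, the bad points have $\mu$-measure $b\le7(D+D')$. Let $\mu_0$ be the restriction of $\mu$ to the other points. Put $\alpha=\nu-\rho\mu_0$ and $\alpha'=\nu'-\rho\mu_0$, both of mass $M=1-\rho+\rho b$. Define
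\[
\pi=\rho\diag(\mu_0)+\frac{\alpha\otimes\alpha'}M .
\]
Compare this term by term with $\mu_\rho=\rho\diag(\mu)+(1-\rho)\mu\otimes\mu$. We get
\[
\KL(\pi\|\mu_\rho)\le\rho b+\KL(\alpha\|(1-\rho)\mu)+\KL(\alpha'\|(1-\rho)\mu)-(1-\rho)\phi\Big(\frac M{1-\rho}\Big),
\]
and we drop the last term. At a point that is not bad, the formula $\phi(1+t)=t^2\int_0^1\frac{1-s}{1+st}\,ds$ gives
\[
(1-\rho)\phi\Big(\frac{u-\rho}{1-\rho}\Big)\le\frac{\phi(u)}{1-2\rho}\le(1+4\rho)\phi(u).
\]
At a bad point, using $u\le\phi(u)+2$,
\[
(1-\rho)\phi\Big(\frac u{1-\rho}\Big)\le\phi(u)+2\rho u\le(1+2\rho)\phi(u)+4\rho .
\]
The same bounds hold for $u'$. The total is at most $(1+4\rho)(D+D')+9\rho b$, which proves \eqref{eq:coupling} for one coordinate. For several coordinates, reveal them in order and couple the conditional laws of $\nu$ and $\nu'$, each given its own past, in this way. The chain rule gives \eqref{eq:coupling}.

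Now take $\nu=\mu(\cdot\mid B)$ and $\nu'=f\mu/c$. Then $D=\log(1/\mu(B))$ and $D'\le\log(1/c)$. By Jensen's inequality,
\[
\log\E[\one_B(A)f(A')]\ge\E_{\nu'}\log f-\KL(\pi\|\mu_\rho)\ge\log c-D-67\rho(D+D').\qedhere
\]
\end{proof}

Set $\rho=1/(67\log(2N^2))$. Take a policy $S$ with rates $r$. Let $f_k$ be the probability that $k$ is selected, given $A_k=1$ and the other coordinates of $A$. Its mean is $c_k=r_k/q_k$.

Run the policy on $A'$ and keep only the selected clients whose coordinate was copied. This gives a feasible subset of $A$. Averaging over $A'$ shows that $(\rho A_kTf_k(A))_k\in P$.

If $c_k\ge1/N$, let $B_k$ be the event $Tf_k<c_k/e$. Lemma~\ref{lem:reverse} shows that $\mu(B_k)<1/(2N)$, since otherwise $\E[Tf_k\mid B_k]\ge c_k/e$. If $c_k<1/N$, let $B_k$ be empty. In both cases $B_k$ is independent of $A_k$. With $\rho'=\rho/(2e)$, define
\[
x_k=\rho'c_kA_k(1-\one_{B_k}).
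\]
This vector is dominated by the average of $(\rho A_kTf_k)_k$ and $\one/N$, both of which lie in $P$. So it is a fractional policy. Its mean is at least $\rho'r/2\ge r/(1500\log2N)$. Separating the independent part of $x$ and applying Cauchy--Schwarz to the rest,
\[
\Var(a\cdot x)\le2\rho'^2\sum_ka_k^2c_k^2q_k\big(1+N\mu(B_k)\big)\le3\rho'^2\sum_ka_k^2r_k\le\sum_ka_k^2\E x_k .
\]
Thus $x$ has dispersion at most $1$. Round it using the hypothesis of the theorem. The resulting policy has rates $\alpha\E x$ and, by the law of total variance, dispersion at most $\kappa+1$. \qed

\end{document}
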